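\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{Local Gaussian Width and Benign Overfitting}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find a necessary and sufficient condition for the consistency of minimum norm interpolation of noisy data. It holds for every norm and every Gaussian design, at bounded signal-to-noise ratio, and it comes from a dimension free formula for the risk. For basis pursuit with finitely or countably many independent features of arbitrary variances, the risk and the condition are explicit. For example, variances $j^{-\alpha}$ give a limiting excess risk of exactly $\alpha$ times the noise variance. For a fixed infinite dimensional Gaussian distribution on $\ell_2$, basis pursuit is never consistent, however the features are correlated.
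\end{abstract}

\section{Introduction}

We ask when the linear function of smallest norm which fits a noisy sample exactly is consistent. For the Euclidean norm, Bartlett, Long, Lugosi and Tsigler \cite{BLLT} characterized the effect of the noise through the spectrum of the covariance. For other norms there are sufficient conditions, due to Koehler, Zhou, Sutherland and Srebro \cite{KZSS} for Gaussian designs; see \cite{BS,ALSS} for recent work on general norms and $\ell_q$ norms. The conditions of \cite{KZSS} are far from necessary. For the $\ell_1$ norm (basis pursuit) with $n$ examples and $d$ isotropic features they require $\ln d\gg n$, whereas Wang, Donhauser and Yang \cite{WDY} showed that the excess risk is about $\sigma^2/\ln(d/n)$ for much smaller $d$. This sharp analysis, like that of \cite{LiWei}, is confined to isotropic features.

Here we give a condition which is both necessary and sufficient, for any norm and any covariance. We also determine the limit of the risk when overfitting is not benign.\bigskip

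Let $H$ be $\mathbb{R}^d$, or $\ell_2$ if $d=\infty$, with Euclidean norm $|\cdot|$ and closed balls $B(\beta,r)$. Let $g$ be a sequence of $d$ independent standard normal variables. Let $K\subset H$ be compact, convex and symmetric with dense span, and suppose that the series $\langle g,\beta\rangle$ almost surely converges uniformly on $K$. We write $\|\cdot\|_K$ for the norm with unit ball $K$. Throughout $n\ge2$ and $d\ge 2n$. We observe independent copies $g^1,\dots,g^n$ of $g$ and the labels
\[
y_i=\langle g^i,\beta^*\rangle+\xi_i ,
\]
where $\beta^*\in H$ is the target and $\xi\in\mathbb{R}^n$ is a fixed noise vector with $\sigma^2:=|\xi|^2/n>0$. Random noise independent of the design is covered by conditioning. The estimator and its excess risk are
\[
\hat\beta\in\arg\min\left\{\|\beta\|_K:\langle g^i,\beta\rangle=y_i\text{ for all }i\right\},\qquad R=|\hat\beta-\beta^*|^2 .
\]
A minimizer exists almost surely, and our results hold for any choice of it.

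This is the usual problem in whitened coordinates. If the features are $x=\Sigma^{1/2}g$ and a norm of the weight vector $w$ is minimized, then $\beta=\Sigma^{1/2}w$ and $K$ is the image of the unit ball. The convergence assumption holds whenever $x$ is a Gaussian vector in a separable Banach space and $w$ is measured in the dual norm \cite[Chapter 3]{LT}.

The Gaussian width of a set is $\omega(S)=\E\sup_{\beta\in S}\langle g,\beta\rangle$, with $\omega(\emptyset)=-\infty$. Let $b_*$ be the least $b\geq 0$ such that
\begin{equation}\label{eq:def}
\omega\big(bK\cap B(\beta^*,r)\big)\ge\sqrt{n(\sigma^2+r^2)}\quad\text{for some }r\ge0 .
\end{equation}
We show in Section \ref{sec:width} that for $b=b_*$ there is exactly one such radius $r_*$. It is convenient to express errors as angles,
\[
\hat\varphi=\arctan(\sqrt R/\sigma),\qquad \varphi_*=\arctan(r_*/\sigma).
\]
The same quantities for the target $0$ are denoted by $b_0,r_0,\varphi_0$. The angle $\varphi_0$ depends only on $K$ and $n$.

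\begin{theorem}\label{thm:risk}
For every $t>0$, with probability at least $1-16e^{-t^2/8}$,
\[
\big|\sqrt{\hat\varphi}-\sqrt{\varphi_*}\big|\le 8\sqrt t\;n^{-1/4}.
\]
\end{theorem}

The bound does not depend on the norm, the covariance or the target. It implies that $R/r_*^2\to1$ in probability whenever $\sigma^2/n\ll r_*^2=O(\sigma^2)$. The comparison (\ref{eq:def}) was used by Zhou, Koehler, Sutherland and Srebro \cite{ZKSS} to locate the error of least squares on a fixed convex set. Our proof, like theirs, rests on the convex Gaussian min-max theorem. The additional observation is that at $b=b_*$ the two sides of (\ref{eq:def}) are separated by a common tangent.

To state the main result, define the local width and the critical radius by
\[
W(u)=\omega\big(K\cap B(0,u)\big),\qquad W(u_n)=\sqrt n\,u_n,\quad u_n>0 .
\]
In asymptotic statements $n\to\infty$, and $d,K,\beta^*,\sigma$ may depend on $n$ unless we say otherwise. Overfitting is \emph{benign} if $R/\sigma^2\to0$ in probability. We call $K$ \emph{flat} if $W(\epsilon u_n)/W(u_n)\to1$ for every $\epsilon\in(0,1)$.

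\begin{theorem}\label{thm:main}
Suppose that $|\beta^*|=O(\sigma)$. Overfitting is benign if and only if
\begin{equation}\label{eq:criterion}
\frac{\omega\big(K\cap B(u_n\beta^*/\sigma,\ \epsilon u_n)\big)}{\omega\big(K\cap B(0,u_n)\big)}\to1\quad\text{for every }\epsilon\in(0,1).
\end{equation}
Flatness of $K$ is necessary for every such target. It is sufficient if $\beta^*$ is within distance $o(\sigma)$ of a vector $\beta'$ with $\|\beta'\|_K=o(\sigma/u_n)$.
\end{theorem}

For a fixed distribution the target plays no role, and the limit of the risk is determined by the exponent of $W$ at the origin.

\begin{theorem}\label{thm:fixed}
Let $d=\infty$, let $K$ and $\beta^*$ be fixed, and let $\sigma$ converge to a positive limit. Let $\rho\in[0,1]$.
\begin{itemize}
\item[(i)] $R/(\sigma^2+R)\to\rho$ in probability if and only if $W(cu)/W(u)\to c^\rho$ as $u\to0$, for every $c>0$.
\item[(ii)] If $W(u)=O(u^{\rho'})$ as $u\to 0$ for every $\rho'<\rho$, then along some subsequence $R/(\sigma^2+R)$ converges in probability to a constant which is at least $\rho$.
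\end{itemize}
\end{theorem}

So the benign, tempered and catastrophic overfitting of \cite{Mallinar} correspond, in any norm, to $\rho=0$, $0<\rho<1$ and $\rho=1$.

For basis pursuit with independent features everything can be computed. Let $x_j=\sqrt{\lambda_j}g_j$, where $\lambda_1\ge\lambda_2\ge\dots>0$, and where $\lambda_j\ln j\to0$ if $d=\infty$. Then $\beta_j=\sqrt{\lambda_j}w_j$ and $\|\beta\|_K=\|w\|_1$. For real $0<s<d$ let $\theta_s$ be the level which is exceeded by $s$ features on average, that is $\sum_j\Pr\{|x_j|>\theta_s\}=s$. Put
\[
q_n=\int_0^1\frac{\theta_n^2}{\theta_{sn}^2}\,ds,\qquad
D_n=\sum_j\min\left\{\frac{\lambda_j(w^*_j)^2}{\sigma^2},\ \frac{\theta_n|w_j^*|}{\sigma\sqrt n}\right\}.
\]

\begin{theorem}\label{thm:bp}
For basis pursuit with independent features let $\psi=\arccos\sqrt{q_n}$.
\begin{itemize}
\item[(i)] $|\sqrt{\varphi_0}-\sqrt\psi|\le26\,n^{-1/4}$ and $|\varphi_*-\varphi_0|\le3(D_n/q_n)^{1/4}$.
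\item[(ii)] If $|\beta^*|=O(\sigma)$, overfitting is benign if and only if $q_n\to1$ and $D_n\to0$.
\item[(iii)] $q_n\to1$ if and only if $\lambda_{\lceil\epsilon n\rceil}=o(\theta_n^2)$ for every $\epsilon\in(0,1)$.
\end{itemize}
\end{theorem}

If $D_n\to0$ and $q_n$ stays away from zero, Theorems \ref{thm:risk} and \ref{thm:bp} give the test error
\begin{equation}\label{eq:test}
\sigma^2+R=(1+o(1))\,\sigma^2/q_n\quad\text{in probability}.
\end{equation}
Roughly speaking, basis pursuit fits noise harmlessly exactly when most of the $n$ largest coordinates of a feature vector have the same size.\bigskip

Section \ref{sec:examples} works out several designs and Section \ref{sec:proofs} contains the proofs of the four theorems. Section \ref{sec:factor} carries the explicit condition on the variances over to factor models.

\section{Examples}\label{sec:examples}

\subsection{Large Effective Rank}

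Suppose that an orthogonal projection $P$, with kernel of dimension $k=o(n)$, maps $K$ into itself, and that $a=\max_{\beta\in K}|P\beta|$ satisfies $\omega(PK)^2/a^2\gg n$. For $u\ge a$ we have
\[
\omega(PK)\le W(u)\le\omega(PK)+u\sqrt k .
\]
Hence $u_n\sim\omega(PK)/\sqrt n$ and $K$ is flat. This is essentially the situation covered by \cite{KZSS}. It makes $W$ nearly constant all the way from $a$ to $u_n$, where the ball of radius $a$ contains the whole of $PK$. Flatness asks for less, as the next example shows.

\subsection{Isotropic Features}

Consider basis pursuit with $\lambda_1=\dots=\lambda_d=1$. By Theorem \ref{thm:bp} (iii), $q_n\to1$ if and only if $d/n\to\infty$, and then $\theta_n^2\sim2\ln(d/n)$. For $|w^*|=O(\sigma)$, overfitting is therefore benign if and only if
\[
d/n\to\infty\quad\text{and}\quad\sum_j\min\Big\{(w_j^*)^2,\ \sigma|w_j^*|\sqrt{\ln(d/n)/n}\Big\}=o(\sigma^2).
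\]
For a target of length $\sigma$ with $s$ equal nonzero entries, the second condition reads $s\ln(d/n)=o(n)$. By (\ref{eq:moments}) below, $1-q_n\sim2/\theta_n^2$. Thus $R\sim\sigma^2/\ln(d/n)$ whenever $d/n\to\infty$, $\ln d=o(n)$ and $D_n=o(\ln^{-2}(d/n))$. This is the rate of \cite{WDY}, now for all superlinear and subexponential dimensions.

\subsection{Polynomial Decay}

Fix the target and the variances, let $\sigma$ converge to a positive limit, and let $\lambda_j$ be regularly varying with index $-\alpha\le0$. We claim that for basis pursuit
\begin{equation}\label{eq:alpha}
R/\sigma^2\to\alpha\quad\text{in probability}.
\end{equation}
By dominated convergence $D_n\to0$, so by (\ref{eq:test}) it suffices to show $q_n\to1/(1+\alpha)$.

If $\alpha>0$, then $J(\theta)=\#\{j:\sqrt{\lambda_j}>\theta\}$ is regularly varying at $0$ with index $-2/\alpha$. Potter's bounds \cite[Theorem 1.5.6]{BGT} and dominated convergence give
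\[
\sum_j\Pr\{|x_j|>\theta\}=\E J(\theta/|g_1|)\sim J(\theta)\,\E|g_1|^{2/\alpha}.
\]
Inverting, $\theta_s^2$ is regularly varying with index $-\alpha$, and $q_n\to\int_0^1s^\alpha ds$.

If $\alpha=0$, note that $\Pr\{|x_{kn}|>\theta_n\}\le1/k$ for every integer $k$, while $\lambda_{kn}\sim\lambda_{\lceil\epsilon n\rceil}$. As $k$ is arbitrary, the condition of Theorem \ref{thm:bp} (iii) holds.

So basis pursuit is consistent for every target when $\lambda_j=\ln^{-2}(j+1)$. For $\lambda_j=j^{-1}\ln^{-2}(j+1)$, where Euclidean interpolation is benign \cite{BLLT}, it doubles the test error.

\subsection{Correlated Features}

No choice of correlations improves on (\ref{eq:alpha}) at all large sample sizes.

\begin{corollary}\label{cor:corr}
Let $(x_j)$ be a fixed centered Gaussian sequence with infinite dimensional span, arbitrary correlations and variances $\lambda_j\le\Lambda j^{-\alpha}$, where $\alpha>0$. Fix the target and let $\sigma$ converge to a positive limit. Then for basis pursuit $R/\sigma^2$ converges in probability, along some subsequence, to a limit in $[\alpha,\infty]$.
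\end{corollary}

The proof is in Section \ref{sec:criteria}. If $\E\|x\|_2^2<\infty$, the hypothesis holds with $\alpha=1$ after reordering. Hence basis pursuit in $\ell_2$ is always inconsistent, with an excess risk of at least $(1-o(1))\sigma^2$ along a subsequence. The last example shows that this constant is sharp.

\section{Proofs}\label{sec:proofs}

\subsection{Notation and Auxiliary Results}

After rescaling we assume $\sigma=1$. We write $A=|\beta^*|$ and
\[
m(r)=\sqrt{1+r^2},\qquad f(b,r)=n^{-1/2}\,\omega\big(bK\cap B(\beta^*,r)\big).
\]
For the target $0$ this function is $f_0(b,r)=n^{-1/2}bW(r/b)$. If $r=\tan\alpha$, then
\begin{equation}\label{eq:cos}
\cos\varphi+r\sin\varphi=m(r)\cos(\alpha-\varphi).
\end{equation}
The left side, as a function of $r$, is the tangent to $m$ at $\tan\varphi$.

We use the following standard facts \cite{LT}. The width is additive under Minkowski sums, and $\omega(K)<\infty$. An $r$-Lipschitz function of $g$, such as $\sup_{v\in S}\langle g,v\rangle$ with $S\subset B(0,r)$, has variance at most $r^2$. It deviates from its mean by more than $tr$, in a given direction, with probability at most $e^{-t^2/2}$.

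The next statement is the min-max theorem of Gordon \cite{Gordon} together with its convex converse \cite[Theorem 3]{TOH}, in the case we need. Let $Gv=(\langle g^i,v\rangle)_{i\le n}$, and let $h$ be a standard normal vector in $\mathbb{R}^n$, independent of $g$.

\begin{theorem}\label{thm:cgmt}
For a nonempty compact set $S\subset bK-\beta^*$ put
\[
\Phi=\min_{v\in S}|Gv-\xi|,\qquad\Phi'=\min_{v\in S}\Big(\big||v|h-\xi\big|-\langle g,v\rangle\Big)_+ .
\]
Then $\Pr\{\Phi<c\}\le2\Pr\{\Phi'\le c\}$ for all $c$. If $S$ is convex, then also $\Pr\{\Phi>c\}\le2\Pr\{\Phi'\ge c\}$.
\end{theorem}

The cited result is finite dimensional. For $d=\infty$ apply it to the projections of $S$ on the first $k$ coordinates. Both minima converge almost surely as $k\to\infty$, by compactness and uniform convergence, and Fatou's lemma preserves both inequalities. Letting $c\downarrow0$ we obtain
\begin{equation}\label{eq:cgmt}
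\Pr\{\Phi=0\}\le2\Pr\{\Phi'=0\},\qquad \Pr\{\Phi>0\}\le2\Pr\{\Phi'>0\},
\end{equation}
the second for convex $S$.

We also use $1-\cos x\ge4x^2/\pi^2$ for $|x|\le\pi/2$, and the following consequence.

\begin{lemma}\label{lem:angle}
Let $\alpha,\gamma\in[0,\pi/2]$ and $\epsilon>0$. If $1-\cos(\alpha-\gamma)\le4\epsilon\alpha+\epsilon^2$, then $|\sqrt\alpha-\sqrt\gamma|<4\sqrt\epsilon$.
\end{lemma}

\begin{proof}
Otherwise, with $M=\max\{\alpha,16\epsilon\}$, we have
$(\alpha-\gamma)^2=(\sqrt\alpha-\sqrt\gamma)^2(\sqrt\alpha+\sqrt\gamma)^2\ge16\epsilon M$.
Then $1-\cos(\alpha-\gamma)\ge6\epsilon M>4\epsilon\alpha+\epsilon^2$.
\end{proof}

\subsection{Properties of the Local Width}\label{sec:width}

The function $f$ is nondecreasing in each argument. It is jointly concave, because a convex combination of two sets of the form $bK\cap B(\beta^*,r)$ lies in the set with the combined parameters. It is upper semicontinuous, by compactness of $K$, continuity of $\langle g,\cdot\rangle$ on its multiples and Fatou's lemma. In particular $W$ is concave and bounded, with $W(0+)=0$.

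Small balls in any $k$-dimensional subspace of the span of $K$ lie in $K$. So $\lim_{u\to0}W(u)/u\ge\sqrt{k-1}$ for every finite $k\le d$. Since $d\ge2n$, the critical radius exists and is unique, and $W(u)>\sqrt n\,u$ exactly for $0<u<u_n$.

\begin{lemma}\label{lem:tangent}
Let $0\le\epsilon\le1/10$. There is a least $b=b(\epsilon)$ such that $f(b,r)\ge m(r)+2\epsilon r$ for some $r$. For this $b$ the radius $r=r(\epsilon)=\tan\varphi(\epsilon)$ is unique and positive, and
\begin{equation}\label{eq:tangent}
f(b(\epsilon),r)\le\cos\varphi(\epsilon)+r\sin\varphi(\epsilon)+2\epsilon r\quad\text{for all }r\ge0,
\end{equation}
with equality at $r(\epsilon)$. For $\epsilon=0$ these quantities are $b_*,r_*,\varphi_*$.
\end{lemma}

\begin{proof}
Choose $\beta'$ in the span of $K$ with $|\beta'-\beta^*|\le1$. For $r>1$, a $2n$-dimensional ball of radius $r-1$ around $\beta'$ in this span lies in $bK\cap B(\beta^*,r)$ once $b$ is large. Then $f(b,r)\ge\sqrt{3/2}\,(r-1)$, which exceeds $m(r)+r/5$ for large $r$. So admissible pairs $(b,r)$ exist. They satisfy $r\le b\,\omega(K)/\sqrt n$, so the least $b$ is attained by semicontinuity. Both $b$ and $r$ are positive, since a single point has width zero.

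Suppose that $f(b(\epsilon),r)>m(r)+2\epsilon r$ for some $r$. Move $(b(\epsilon),r)$ slightly towards $(0,A)$, where $f=0$. By concavity this gives an admissible pair with smaller $b$, which is impossible. Thus the concave function $f(b(\epsilon),\cdot)$ lies below the differentiable function $m(r)+2\epsilon r$ and touches it at $r(\epsilon)$. It therefore lies below the tangent at that point, which is (\ref{eq:tangent}). Uniqueness follows from strict convexity of $m$.
\end{proof}

If $C=bK\cap B(\beta^*,r)$, then $(C-C)/2$ has the same width as $C$ and lies in $bK\cap B(0,r)$. Together with (\ref{eq:tangent}) and the homogeneity of $f_0$ this gives, for all $b>0$ and $r\geq 0$,
\begin{equation}\label{eq:sym}
f(b,r)\le f_0(b,r)\le\frac b{b_0}\cos\varphi_0+r\sin\varphi_0 .
\end{equation}
We now compare a general target with the target $0$.

\begin{lemma}\label{lem:signal}
We have $b_*\ge b_0$, and the following hold.
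\begin{itemize}
\item[(i)] $1-\cos(\varphi_*-\varphi_0)\le(b_*/b_0-1)\cos\varphi_0\cos\varphi_*$.
\item[(ii)] If $|\beta'-\beta^*|\le\eta$ and $\|\beta'\|_K\le\eta b_0$, then $1-\cos(\varphi_*-\varphi_0)\le3\eta$.
\item[(iii)] $1-(b_0/b_*)\cos\varphi_0\le2(1+A)\,r_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Evaluate (\ref{eq:sym}) at $(b_*,r_*)$, where $f=m(r_*)$, and multiply by $\cos\varphi_*$. The left side of (i) is nonnegative, so $b_*\ge b_0$.

For the other two parts let $C_*=b_*K\cap B(\beta^*,r_*)$ and $C_0=b_0K\cap B(0,r_0)$. Their widths are $\sqrt n\,m(r_*)$ and $\sqrt n\,m(r_0)$.

(ii) Let $\kappa=1+(2r_0+1)\eta$. The set $\beta'+\kappa C_0$ lies in $(\kappa+\eta)b_0K\cap B(\beta^*,\kappa r_0+\eta)$. Since $\kappa^2-2\kappa r_0\eta=\kappa(1+\eta)\ge1+\eta^2$, we have $\kappa\, m(r_0)\ge m(\kappa r_0+\eta)$. Hence $b_*/b_0\le\kappa+\eta=1+2\eta(1+r_0)$. Insert this in (i) and use $(1+r_0)\cos\varphi_0\le\sqrt2$.

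(iii) Let $\mu=r_*/(1+A)$. The claim is trivial if $\mu>1$. Otherwise put $\mu'=\mu(b_0/b_*)\cos\varphi_0\le\mu$ and consider
\[
(1-\mu')\,C_*+(\mu\cos\varphi_0)\,C_0 .
\]
This set lies in $b_*K$, within distance $r_*+\mu A+\mu=2r_*$ of $\beta^*$. Its width is at least $\sqrt n(1-\mu'+\mu)$. Therefore
\[
1+\mu-\mu'\le f(b_*,2r_*)\le m(2r_*)\le1+2r_*^2 .
\]
Subtract $1$ and divide by $\mu$.
\end{proof}

\begin{lemma}\label{lem:flat}
$K$ is flat if and only if $\varphi_0\to0$. In that case $b_0u_n\to1$.
\end{lemma}

\begin{proof}
Let $V(r)=f_0(b_0,r)$ and $a=b_0u_n$. Then $V(a)=a$, and $V(r)>r$ exactly for $0<r<a$. Also $W(\epsilon u_n)/W(u_n)=V(\epsilon a)/a$.

For $r\ge r_0$ we have $1\le V(r)\le1+r\sin\varphi_0$. If $\varphi_0\to0$, it follows that $V(r)\to1$ for every fixed $r>0$. Hence $a\to1$ and $K$ is flat.

Conversely, $V(r_0)=m(r_0)>r_0$ implies $r_0<a$, so $a=V(a)\ge m(r_0)$. If $K$ is flat, then $(1-o(1))a=V(\epsilon a)\le m(\epsilon a)\le1+\epsilon a$ for every $\epsilon\in(0,1)$. So $\limsup a\le1$ and $r_0\to0$.
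\end{proof}

\subsection{Concentration of the Risk}

Concavity allows us to control all radii by looking at only three of them. This device is due to Chatterjee \cite{Chatterjee}.

\begin{lemma}\label{lem:local}
Let $t>0$ and $\epsilon=t/\sqrt n\le1/10$. With probability at least $1-3e^{-t^2/2}$ both of the following hold.
\begin{itemize}
\item[(i)] Some $v\in b(\epsilon)K-\beta^*$ with $|v|\le r(\epsilon)$ has $\langle g,v\rangle\ge\sqrt n\,(m(|v|)+\epsilon|v|)$.
\item[(ii)] Every $v\in b(\epsilon)K-\beta^*$ with $\langle g,v\rangle\ge\sqrt n\,(m(|v|)-\epsilon|v|-\epsilon^2)$ satisfies
$\big|\sqrt{\arctan|v|}-\sqrt{\varphi_*}\big|<8\sqrt\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
The random function
\[
F(r)=n^{-1/2}\sup\{\langle g,v\rangle:v\in b(\epsilon)K-\beta^*,\ |v|\le r\}
\]
is concave and has mean $f(b(\epsilon),r)$. Define $r_\pm=\tan\alpha_\pm$ by $\sqrt{\alpha_\pm}=\sqrt{\varphi(\epsilon)}\pm4\sqrt\epsilon$. We omit either point if the right side is outside $[0,\sqrt{\pi/2})$. By Gaussian concentration, with the stated probability,
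\[
F(r(\epsilon))\ge m(r(\epsilon))+\epsilon r(\epsilon),\qquad F(r_\pm)\le f(b(\epsilon),r_\pm)+\epsilon r_\pm .
\]
The first inequality gives (i).

The set $I=\{r\ge0:F(r)\ge m(r)-\epsilon r-\epsilon^2\}$ is an interval, since $F-m$ is concave, and it contains $r(\epsilon)$. If $r_\pm$ belonged to $I$, then (\ref{eq:tangent}), (\ref{eq:cos}) and division by $m(r_\pm)$ would give
\[
1-\cos(\alpha_\pm-\varphi(\epsilon))\le4\epsilon\sin\alpha_\pm+\epsilon^2,
\]
contrary to Lemma \ref{lem:angle}. So every $r\in I$ has $|\sqrt{\arctan r}-\sqrt{\varphi(\epsilon)}|<4\sqrt\epsilon$. On the side of an omitted point this holds automatically. The vectors in (ii) have $|v|\in I$.

Finally $b(\epsilon)\ge b_*$, so $f(b(\epsilon),r_*)\ge m(r_*)$. By (\ref{eq:tangent}) this implies $1-\cos(\varphi_*-\varphi(\epsilon))\le2\epsilon\varphi_*$. Lemma \ref{lem:angle} yields $|\sqrt{\varphi_*}-\sqrt{\varphi(\epsilon)}|<4\sqrt\epsilon$, and (ii) follows.
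\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
We may assume $t\ge4$ and $\epsilon=t/\sqrt n\le1/10$, since the statement is trivial otherwise. Choose coordinates with $\xi=\sqrt n\,e_1$ and write $h=(h_1,h')$. The triangle inequality in the plane gives, for all $r\geq 0$,
\[
\big|\,|rh-\xi|-\sqrt n\,m(r)\big|\le rZ,\qquad Z=\sqrt{h_1^2+(|h'|-\sqrt n)^2}.
\]
The variable $Z$ is $1$-Lipschitz in $h$, and $\E Z^2=2n-2\sqrt n\,\E|h'|\le4$ because $\E|h'|\ge\sqrt{n-2}$. Hence $\Pr\{Z>t\}\le e^{-t^2/8}$. Let $\mathcal{E}$ be the event that $Z\le t$ and the conclusions of Lemma \ref{lem:local} hold. It fails with probability at most $4e^{-t^2/8}$.

Apply (\ref{eq:cgmt}) first to the convex set $S=(b(\epsilon)K-\beta^*)\cap B(0,r(\epsilon))$. On $\mathcal{E}$ we have $\Phi'=0$ by part (i) of the lemma. So, except with probability $8e^{-t^2/8}$, some interpolator has norm at most $b(\epsilon)$, and then so does $\hat\beta$.

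Apply it next to the compact set
\[
S=\Big\{v\in b(\epsilon)K-\beta^*:\big|\sqrt{\arctan|v|}-\sqrt{\varphi_*}\big|\ge8\sqrt\epsilon\Big\},
\]
if this is nonempty. On $\mathcal{E}$ we have $\Phi'>0$ by part (ii). So, except with probability $8e^{-t^2/8}$, no $v\in S$ solves $Gv=\xi$. Outside the two exceptional events $\hat\beta-\beta^*$ lies in $b(\epsilon)K-\beta^*$ but not in $S$.
\end{proof}

\subsection{The Criteria for General Norms}\label{sec:criteria}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem \ref{thm:risk}, overfitting is benign if and only if $\varphi_*\to0$. The ratio in (\ref{eq:criterion}) equals $f(1/u_n,\epsilon)$, and by (\ref{eq:sym})
\begin{equation}\label{eq:ratio}
f(1/u_n,\epsilon)\le W(\epsilon u_n)/W(u_n)\le1 .
\end{equation}
Multiplying $bK\cap B(\beta^*,r)$ by $\kappa>0$ shows that
\begin{equation}\label{eq:scale}
f\big(\kappa b,\ \kappa r+|\kappa-1|A\big)\ge\kappa f(b,r).
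\end{equation}

Suppose that $\varphi_*\to0$. Since $A$ is bounded and $b_*\ge b_0$, Lemma \ref{lem:signal} (iii) gives
\begin{equation}\label{eq:nec}
\varphi_0\to0\quad\text{and}\quad b_*/b_0\to1 .
\end{equation}
By Lemma \ref{lem:flat}, $K$ is flat and $\kappa=1/(b_*u_n)\to1$. Then (\ref{eq:scale}) at $(b_*,r_*)$ gives $f(1/u_n,\epsilon)\ge\kappa$ for large $n$. With (\ref{eq:ratio}) this proves (\ref{eq:criterion}).

Conversely assume (\ref{eq:criterion}). By (\ref{eq:ratio}) $K$ is flat, so $\varphi_0\to0$ and $b_0u_n\to1$. Fix $\epsilon$ so small that $(2+A)^2\epsilon\le1$ for all $n$. Then (\ref{eq:scale}) with $\kappa=1+\epsilon$ gives, for large $n$,
\[
f\big((1+\epsilon)/u_n,\ (2+A)\epsilon\big)\ge1+\epsilon/2\ge m\big((2+A)\epsilon\big).
\]
Hence $b_*\le(1+\epsilon)/u_n$. As $\epsilon$ is arbitrarily small, $b_*/b_0\to1$, and Lemma \ref{lem:signal} (i) gives $\varphi_*\to0$.

The last assertion of the theorem follows from Lemmas \ref{lem:flat} and \ref{lem:signal} (ii).
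\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We have $b_0\ge\sqrt n/\omega(K)\to\infty$. Since the span of $K$ is dense, Lemma \ref{lem:signal} (ii) gives $\varphi_*-\varphi_0\to0$. By Theorem \ref{thm:risk},
\[
R/(\sigma^2+R)-\sin^2\varphi_0\to0\quad\text{in probability}.
\]
Call $su/W(u)\in[0,1]$ an \emph{elasticity} at $u$ if $s$ is a supergradient of $W$ at $u$. We show that the limit points of $\sin^2\varphi_0$ as $n\to\infty$ are exactly those of the elasticities as $u\to0$.

Put $v_n=r_0/b_0$. The equality $f_0(b_0,r_0)=m(r_0)$ says that
\begin{equation}\label{eq:vn}
\sqrt n\,v_n=W(v_n)\sin\varphi_0,\qquad\sqrt n/b_0=W(v_n)\cos\varphi_0 .
\end{equation}
In particular $v_n\to0$. By (\ref{eq:tangent}), $\sqrt n\sin\varphi_0$ is a supergradient at $v_n$. So $\sin^2\varphi_0$ is an elasticity at $v_n$.

In the other direction let $\sin^2\alpha=su/W(u)$ be an elasticity at $u$, with $\alpha\in[0,\pi/2]$. Put $\nu=sW(u)/u$ and $n=\lfloor\nu\rfloor$. Since $d=\infty$, the slope of $W$ at $0$ is infinite, and $n\to\infty$ as $u\to0$. From $f_0(b_0,b_0u)\le m(b_0u)$ we get
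\[
W(u)^2\cos^2\alpha=W(u)^2-\nu u^2\le W(u)^2-nu^2\le n/b_0^2 .
\]
Using this, the identity $s=\sqrt\nu\sin\alpha$ and (\ref{eq:vn}),
\begin{align*}
W(v_n)&\le W(u)+s(v_n-u)=W(u)\cos^2\alpha+\sqrt\nu\,v_n\sin\alpha\\
&\le W(v_n)\big(\cos\varphi_0\cos\alpha+\sqrt{\nu/n}\,\sin\varphi_0\sin\alpha\big).
\end{align*}
Thus $\cos(\alpha-\varphi_0)\ge\sqrt{n/\nu}\to1$, which proves the claim about limit points.

(i) If the elasticities converge to $\rho$, integration of $W'/W$ gives $W(cu)/W(u)\to c^\rho$. Conversely, for $c>1>c'$, concavity places every elasticity at $u$ between
\[
\frac{W(cu)/W(u)-1}{c-1}\quad\text{and}\quad\frac{1-W(c'u)/W(u)}{1-c'} .
\]
Let $u\to0$ and then $c,c'\to1$.

(ii) Suppose that the upper limit of the elasticities is less than some $\rho''<\rho$. Integration gives $W(u)\ge cu^{\rho''}$ for some $c>0$ and all small $u$, against the hypothesis.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:corr}]
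Write $x_j=\langle g,a_j\rangle$ with $a_j\in H$, so that $K$ is the closed convex hull of the $\pm a_j$. Split $g$ into its projection on the span of $a_1,\dots,a_k$ and the remainder. Applying Jensen's inequality to the remainder gives
\[
W(u)\le u\sqrt k+\E\sup_{j>k}|x_j| .
\]
We bound this countable supremum as Maurer and Pontil \cite{MP} do, by integrating a union bound in which each term keeps its own variance. For every $\delta>0$,
\[
\E\sup_{j>k}|x_j|\le\delta+\sum_{j>k}\int_\delta^\infty e^{-s^2/(2\lambda_j)}ds\le\delta+\frac1\delta\sum_{j>k}\lambda_je^{-\delta^2/(2\lambda_j)} .
\]
Take $k\ge3$ and $\delta^2=2\Lambda k^{-\alpha}\ln k$. For $j>k$ we have $(j/k)^\alpha\ln k\ge(j/k)^\alpha+\ln k-1$. The last sum is therefore at most $e\Lambda k^{-\alpha}\int_1^\infty e^{-y^\alpha}dy$, and the right side is $O(\delta)$. With $k=\lceil u^{-2/(1+\alpha)}\rceil$ we obtain
\[
W(u)=O\big(u^{\alpha/(1+\alpha)}\sqrt{\ln(1/u)}\big).
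\]
Now apply Theorem \ref{thm:fixed} (ii) with $\rho=\alpha/(1+\alpha)$.
\end{proof}

\subsection{Basis Pursuit}

For $\tau>0$ let $\Psi_0(\tau)=\Pr\{|g_1|>\tau\}$ and $\Psi_k(\tau)=\E(|g_1|-\tau)_+^k$ for $k=1,2$. Gaussian integration by parts gives $\E|g_1|(|g_1|-\tau)_+^k=k\Psi_{k-1}(\tau)$. Therefore
\begin{equation}\label{eq:psi}
\Psi_2+\tau\Psi_1=\Psi_0,\qquad\tau\Psi_2\le2\Psi_1,\qquad\Psi_2\le2\Psi_0/\tau^2 .
\end{equation}
Integrating $s^{-2}e^{-s^2/2}$ by parts on $(\tau,\infty)$ also gives $\tau\Psi_1(\tau)=\E[\tau^2/g_1^2;\,|g_1|>\tau]$.

Write $\theta=\theta_n$ and $\tau_j=\theta/\sqrt{\lambda_j}$. Then $\sum_j\Psi_0(\tau_j)=n$ and $\theta\|\beta\|_K=\sum_j\tau_j|\beta_j|$. Define the soft-thresholded vector $z$ and two of its norms by
\[
z_j=\mathrm{sign}(g_j)(|g_j|-\tau_j)_+,\qquad L=\theta\|z\|_K,\qquad M=|z| .
\]
Almost surely $z$ has finite support, and $\langle g,z\rangle=L+M^2$. The sum of the laws of the $|x_j|$ is the image of Lebesgue measure under $s\mapsto\theta_s$. Hence
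\begin{equation}\label{eq:moments}
\ell:=\E L=\sum_j\E\Big[\frac{\theta^2}{x_j^2};|x_j|>\theta\Big]=nq_n,\qquad\E M^2=\sum_j\Psi_2(\tau_j)=n(1-q_n).
\end{equation}

\begin{lemma}\label{lem:bp}
Let $\bar b=\sqrt{nq_n}/\theta$. Then $b_0\ge\bar b$ and $|\sqrt{\varphi_0}-\sqrt\psi|\le26\,n^{-1/4}$. If $q_n\to1$, then $\theta b_0/\sqrt n\to1$.
\end{lemma}

\begin{proof}
Since $|g_j-z_j|\le\tau_j$, we have $\langle g,\beta\rangle\le\theta\|\beta\|_K+M|\beta|$. Thus $f_0(b,r)\le\theta b/\sqrt n+r\sin\psi$. At $(b_0,r_0)$ this gives $\theta b_0/\sqrt n\ge m(r_0)-r_0\sin\psi\ge\cos\psi$, which is the first claim.

The second claim is trivial for $n<6400$, so let $\epsilon=8/\sqrt n\le1/10$. Consider the points
\[
p=(L/\sqrt\ell,\ M),\qquad p_0=\sqrt n\,(\cos\psi,\ \sin\psi)=\big(\sqrt\ell,\ \sqrt{\E M^2}\big)
\]
of the plane. By independence and (\ref{eq:psi}), $\mathrm{Var}\,L\le\sum_j\tau_j^2\Psi_2(\tau_j)\le2\ell$. As $M$ is $1$-Lipschitz in $g$, we have $\E(M-\sqrt{\E M^2})^2\le2\,\mathrm{Var}\,M\le2$. So $\E|p-p_0|^2\le4$, and $|p-p_0|\le4$ with probability at least $3/4$.

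On this event $z\ne0$. The vector $\beta=\sqrt\ell\,z/L$ has $\|\beta\|_K=\bar b\le b_0$. Its length is $r=\tan\zeta$, where $\zeta$ is the polar angle of $p$. We have $\sin|\zeta-\psi|\le4/\sqrt n$, so $|\zeta-\psi|\le\epsilon$ and $\cos(\zeta-\psi)\ge1-16/n$. By (\ref{eq:cos}),
\begin{align*}
\langle g,\beta\rangle=\sqrt\ell+rM&\ge\sqrt n\,m(r)\cos(\zeta-\psi)-4r\\
&\ge\sqrt n\,m(r)-16(1+r)/\sqrt n-4r\ \ge\ \sqrt n\,\big(m(r)-\epsilon r-\epsilon^2\big).
\end{align*}
Our event intersects the event of Lemma \ref{lem:local} for $t=8$ and the target $0$. At a common point $|\sqrt\zeta-\sqrt{\varphi_0}|<8\sqrt\epsilon$ and $|\sqrt\zeta-\sqrt\psi|\le\sqrt\epsilon$. The second claim follows, since $9\sqrt8<26$.

Finally let $q_n\to1$ and $r_1=\tan(\psi+\epsilon)\to0$. The same vector $\beta$ shows that the supremum of $\langle g,\cdot\rangle$ on $\bar bK\cap B(0,r_1)$ is at least $\sqrt\ell$ with probability at least $3/4$. By Chebyshev's inequality its mean is at least $\sqrt\ell-2r_1$. With (\ref{eq:sym}) we get
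\[
\cos\psi-2r_1/\sqrt n\le f_0(\bar b,r_1)\le\bar b/b_0+r_1 .
\]
Hence $\bar b/b_0\to1$, while $\theta\bar b/\sqrt n=\sqrt{q_n}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bp}]
In the present notation $D_n=\sum_j\min\{(\beta_j^*)^2,\ \tau_j|\beta_j^*|/\sqrt n\}$.

(i) The first inequality is in Lemma \ref{lem:bp}. For the second we may assume $D_n\le1$. Let $\beta'$ agree with $\beta^*$ where the second term attains the minimum, and vanish elsewhere. Then $|\beta'-\beta^*|^2\le D_n$ and $\|\beta'\|_K\le D_n\sqrt n/\theta\le D_nb_0/\sqrt{q_n}$. Lemma \ref{lem:signal} (ii) applies with $\eta=\sqrt{D_n/q_n}$ and gives $|\varphi_*-\varphi_0|\le(\pi/2)\sqrt{3\eta}\le3\sqrt\eta$.

(ii) Sufficiency follows from (i) and Theorem \ref{thm:risk}. Suppose that overfitting is benign, so that $r_*\to0$. By (\ref{eq:nec}) and Lemma \ref{lem:bp}, $q_n\to1$ and $\theta b_*=(1+o(1))\sqrt n$. It remains to show $D_n\to0$. After changing signs we may assume $\beta_j^*\ge0$ for all $j$.

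Let $\beta=\beta(g)$ be a measurable maximizer of $\langle g,\cdot\rangle$ on $b_*K\cap B(\beta^*,r_*)$. Then $\E\langle g,\beta\rangle\ge\sqrt n$ and $\E\langle z,\beta\rangle=\E\langle z,\beta-\beta^*\rangle\le r_*\sqrt n$. The number $g_j-z_j$ has the sign of $g_j$ and modulus at most $\tau_j$, so
\[
\langle g-z,\beta\rangle\le\theta b_*-\sum_j\tau_j|\beta_j|\,1\{g_j\beta_j\le0\}.
\]
Taking expectations,
\begin{equation}\label{eq:wrong}
\sum_j\tau_j\,\E\big[|\beta_j|;\,g_j\beta_j\le0\big]\le\theta b_*-(1-r_*)\sqrt n=o(\sqrt n).
\end{equation}
Define a deterministic vector by $\beta_j'=\E[(\beta_j)_+\mid g_j<0]$. By (\ref{eq:wrong}), $\sum_j\tau_j\beta_j'=o(\sqrt n)$. By Jensen's inequality and $\beta_j^*\ge0$ we have $|\beta'-\beta^*|^2\le2\,\E|\beta-\beta^*|^2\le2r_*^2$. Distinguishing whether or not $\beta_j'\le\beta_j^*/2$, we conclude that
\[
D_n\le4|\beta'-\beta^*|^2+\frac2{\sqrt n}\sum_j\tau_j\beta'_j\to0 .
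\]

(iii) Let $k=\lceil\epsilon n\rceil$. The $\tau_j$ are nondecreasing, and $\Psi_2$ is decreasing, positive and at most $1$. So (\ref{eq:psi}) and (\ref{eq:moments}) give
\[
\epsilon\,\Psi_2(\tau_k)\le1-q_n\le k/n+2/\tau_k^2 .
\]
Hence $q_n\to1$ if and only if $\tau_k\to\infty$ for every $\epsilon\in(0,1)$.
\end{proof}

\section{Extension to Factor Models}\label{sec:factor}

Let $d$ be finite and $x=x'+F\zeta$. Here $x'$ has independent centered Gaussian coordinates of positive variance, $F$ is an arbitrary $d\times k$ matrix, and $\zeta$ is standard normal in $\mathbb{R}^k$, independent of $x'$. The set $K$ for $x$ spans a subspace of $\mathbb{R}^d\oplus\mathbb{R}^k$, and its projection on $\mathbb{R}^d$ is the corresponding set for $x'$. The following proposition, which holds for any norm, shows that $o(n)$ common factors do not affect flatness, however strong they are.

\begin{proposition}\label{prop:factor}
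Let $P$ be an orthogonal projection of a Euclidean space containing $K$, with kernel of dimension $k=o(n)$, and suppose that $PK$ has dimension at least $2n$. Then $K$ is flat if and only if $PK$ is flat. In that case the ratio of their critical radii tends to $1$.
\end{proposition}

\begin{proof}
Let $W_P$ be the local width of $PK$ and $Q=I-P$. Clearly $W(u)\le W_P(u)+u\sqrt k$.

For a lower bound let $C=\{\beta\in K:|P\beta|\le u\}$, so that $\omega(PC)=W_P(u)$, and let $0<\eta<1$. By the volume bound, the symmetric convex set $QC$ is covered by at most $(3/\eta)^k$ translates of $\eta QC$. Their preimages under $Q$ cover $C$ by pieces $C_i\subset C$. The usual bound on the maximum of sub-Gaussian variables gives an index $i$ with
\[
\omega(PC_i)\ge W_P(u)-u\sqrt{2k\ln(3/\eta)} .
\]
The set $S=(C_i-C_i)/2$ lies in $C$ and satisfies $QS\subset\eta QC$ and $\omega(PS)=\omega(PC_i)$. For $\beta\in S$ choose $\beta'\in C$ with $Q(\beta-\eta\beta')=0$. Then $\beta-\eta\beta'$ is fixed by $P$ and lies in $(1+\eta)C$. Therefore $PS\subset(1+\eta)(K\cap B(0,u))+\eta PC$, and
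\[
(1+\eta)W(u)\ge(1-\eta)W_P(u)-u\sqrt{2k\ln(3/\eta)} .
\]
With $\eta=(k+1)/n$ we obtain $W(u)=(1+o(1))W_P(u)+o(\sqrt n\,u)$, uniformly in $u$.

Suppose that one of the two sets is flat, with critical radius $u_n$, and let $\tilde W$ be the local width of the other. Then $\tilde W(cu_n)/(\sqrt n\,u_n)\to1$ for all $c\in(0,1]$. By concavity and monotonicity the same holds for all $c>0$. So the critical radius of the other set is asymptotic to $u_n$, and that set is flat.
\end{proof}

For basis pursuit in a factor model with $k=o(n)$ and $|\beta^*|=O(\sigma)$, compute $\theta_n$ and $q_n$ from the variances of $x'$ alone. By Theorem \ref{thm:main}, Proposition \ref{prop:factor} and Lemmas \ref{lem:flat} and \ref{lem:bp}, the condition $q_n\to1$ is necessary for benign overfitting. It is sufficient if $\|w^*\|_1=o(\sigma\sqrt n/\theta_n)$.

\section{Conclusion and Future Work}

For Gaussian designs, the consistency of minimum norm interpolation is decided by the local width of the unit ball below its critical radius. For a fixed distribution the estimator is consistent exactly when this width varies slowly at the origin, and a width with exponent $\rho$ multiplies the test error by $1/(1-\rho)$. For basis pursuit with independent features, the criterion becomes one condition on the variances and one on the target.

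Two questions remain open. Theorem \ref{thm:risk} does not determine the order of the risk when $r_*^2=O(\sigma^2/n)$, which for isotropic basis pursuit requires exponentially many features. Also, the Gaussian assumption cannot simply be weakened to a sub-Gaussian one, in view of the counterexample for the $\ell_1$ norm in \cite{BS}. It would be useful to know for which designs the formula (\ref{eq:test}) remains true.

\end{document}
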